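# Learning without Exploration: Generic Deterministic Behavior Policies in Continuous-Time Reinforcement Learning on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy continuous-time reinforcement learning from data logged by a deterministic controller with continuous actions. The logged state–action pairs form a null set, and they impose no constraint on a Markov decision process elsewhere. We show that a controlled diffusion can still be recovered, because the action is held between samples while the state keeps diffusing.

We consider uniformly elliptic dynamics on the $d$-dimensional torus, with $m$-dimensional actions and a known reward. The drift and diffusion matrix are unknown and have $k\ge100(d+m)$ bounded derivatives. The sampling interval is fixed and small enough to exclude aliasing, and the controller takes every admissible action at some regular point. If $m<d$, the data identify the dynamics, and hence $Q^*$, for an open and dense set of model–controller pairs. This set contains every model that is analytic in the state, paired with almost every controller. Near each such pair, an optimal continuous-time policy can be learned with regret $O\big((\log n/n)^{k/(2k+d+m+6)}\big)$. For a suitable reward, this rate is locally minimax optimal in the interior of the model class. If $m\ge d\ge2$, identification can fail on an open set of controllers.

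## 1 Introduction

Physical systems evolve continuously but are usually operated by sample-and-hold control. The state is measured, an action is computed, and that action stays in force until the next measurement. Zhu (2026) made this the data model for off-policy continuous-time reinforcement learning (CTRL) and derived a closed equation for the optimal state–action value function $Q^*$. A main motivation was to reuse existing logs when exploration is unsafe.

When exploration is unsafe, however, the logs are likely to come from a deterministic rule $a=\pi_b(s)$, such as a dosing formula. Each state is then seen with only one action. If actions are continuous, each action is typically seen only on a null set of states.

This leads to our question: *can the optimal policy be learned from the logs of a deterministic controller, without a parametric model?*

Two approaches to missing coverage are common. The first extrapolates through a structural model, such as a linear one. The second bounds what cannot be identified, or competes only with policies that the data cover. For a general Markov decision process (MDP), some such concession is necessary, because its kernel can be changed freely away from the graph of $\pi_b$.

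Diffusions behave differently. During one sampling interval the system passes through the pairs $(s_t,\pi_b(s_0))$, which leave the graph. These visits are unobserved, but they affect the law of the next state.

We extract this information in two steps. First, the transition laws from finitely many suitable starting states confine the unknown coefficients to a finite-dimensional set. Second, a finite-dimensional family of functions cannot vanish along a level set of a generic controller unless the derivatives across that level set vanish too. These extra derivatives eliminate the remaining candidates.

**Contributions.** The results hold under Assumption 1 below: periodic, elliptic and sufficiently smooth dynamics, with a known reward.

- **Identification.** Suppose that $m<d$, that $\Delta t$ is below a threshold depending only on the model class, and that the controller reaches the action set. Then the dynamics are identified at all states and admissible actions for an open and dense set of model–controller pairs (Theorem 3.1).
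- **Sharp regret.** Near these pairs we attain regret of order $(\log n/n)^{k/(2k+d+m+6)}$ at fixed $\Delta t$, with no discretization bias. We prove a matching local lower bound, including the logarithm, at interior models and for a suitable reward (Theorem 3.6).
- **A dimension threshold.** If the controller embeds the sampled region in the action space, which is possible only when $m\ge d$, even infinite data can leave a positive regret (Theorem 4.1).

### 1.1 Related work

#### 1.1.1 Off-policy CTRL

Tallec et al. (2019) and Jia and Zhou (2023) learn a value function together with a rescaled advantage. PhiBE and its control versions (Zhu, 2024, 2026; Zhu et al., 2025) replace the generator by conditional moments of the increments. Yao et al. (2026) prove finite-sample guarantees for PhiBE policy iteration under feature and Gram-matrix conditions. Mou (2026) proves oracle inequalities in norms weighted by the behavior occupancy measure. These methods impose Bellman equations at the logged pairs, so information about other pairs must come from the function class. Their bounds also retain a discretization error.

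#### 1.1.2 Learning without overlap

Pessimistic methods compete with covered policies (Jin et al., 2021). Khan et al. (2023) obtain sharp partial-identification bounds from Lipschitz continuity. In system identification, it is classical that a nonlinear or time-varying regulator can make a *linear* plant identifiable in closed loop (Gustavsson et al., 1977). Theorem 3.1 is a nonparametric counterpart, with a different mechanism.

#### 1.1.3 Inverse problems for diffusions

Estimation at a fixed sampling interval is studied by Gobet et al. (2004), Nickl (2024) and Alberti et al. (2024). They treat uncontrolled reversible diffusions, with starting states throughout the domain.

Our proofs borrow several ideas:

- commutation of the generator and the kernel (Hansen and Scheinkman, 1995);
- the Fredholm structure of final-time inverse problems (Isakov, 1991);
- recovery of coefficients from derivatives of several solutions (Bal and Uhlmann, 2013);
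- box-counting arguments for genericity (Sauer et al., 1991);
- minimax linear correction of a pilot estimate (Donoho, 1994; Hirshberg and Wager, 2021).

### 1.2 Notation and Organization

**Notation.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $H^j$ for its $L^2$ Sobolev spaces and $\|\cdot\|_{(j)}$ for the $W^{j,\infty}$ norm. Adjoints are taken with respect to Lebesgue measure. The letter $\phi$ denotes an element of the real trigonometric basis.

Let $S_h$ multiply the Fourier coefficient at frequency $l$ by $\chi(hl)$, where $\chi$ is a fixed even, smooth, compactly supported function equal to one near zero. For $0<h\le1$, the operator $S_h$ has finite rank and

$$
\|S_hf\|_\infty\le C\|f\|_\infty,\quad
\|f-S_hf\|_\infty\le Ch^j\|f\|_{(j)},\quad
\|S_hf\|_\infty\le Ch^{-3-d/2}\|f\|_{H^{-3}}. \tag{1}
$$

**Organization.** Section 2 gives the setting. Section 3 treats identification and learning, and Section 4 gives counterexamples. The appendices contain the remaining proofs.

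## 2 Preliminary

### 2.1 Stochastic optimal control

The state solves
$$ds_t=b(s_t,a_t)\,dt+\Sigma(s_t,a_t)^{1/2}dB_t$$
on $\mathbb T^d$. We call $\theta=(b,\Sigma)$ the model and put $\theta^a=\theta(\cdot,a)$.

**Assumption 1.** The integers $d\ge2$, $m\ge1$ and $k\ge100(d+m)$, and the constants $R>\lambda>0$, are fixed. The model belongs to
$$
\Theta=\{\theta\text{ on }\mathbb T^d\times\mathbb R^m:\ \|\theta\|_{(k)}\le R,\ \Sigma\succeq\lambda I\}.
$$
The action set $\mathcal A\subset\mathbb R^m$ is compact and convex, with nonempty interior. The reward $r$ is known and Lipschitz, and the discount rate $\beta$ is positive.

A model is *interior* if it satisfies these bounds with a smaller $R$ and a larger $\lambda$. We write $|\theta|_{\mathcal A}=\sup_{\mathbb T^d\times\mathcal A}|\theta|$.

For a pair $\eta=(v,A)$ of a vector field and a symmetric matrix field, set $L_\eta=v\cdot\nabla+\frac12A:\nabla^2$. The optimal $Q$-function of Zhu (2026) is determined by
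$$
\beta Q^*(\cdot,a)=r(\cdot,a)+L_{\theta^a}V^*,\qquad V^*=\max_{a\in\mathcal A}Q^*(\cdot,a). \tag{2}
$$
The associated HJB equation has a unique classical solution $V^*$, whose $C^2$ norm is bounded uniformly over $\Theta$ (Safonov, 1988).

For a Borel policy $\pi:\mathbb T^d\to\mathcal A$, define
$$
V^\pi(s)=\mathbb E_s\int_0^\infty e^{-\beta t}r(s_t,\pi(s_t))\,dt,\qquad
\operatorname{Reg}_\theta(\pi)=\sup_s\,[V^*(s)-V^\pi(s)].
$$
Weak solutions exist (Krylov, 1980, Chapter 2), and our bounds hold for every choice of them. For $U\in C^2$, Itô's formula gives
$$
V^\pi(s)-U(s)=\mathbb E_s\int_0^\infty e^{-\beta t}\big[r(\cdot,a_t)+L_{\theta^{a_t}}U-\beta U\big](s_t)\,dt. \tag{3}
$$

We also use the Krylov and Krylov–Safonov occupation estimates (Krylov, 1980, 2021). There is a nondecreasing function $\varphi$, positive on $(0,1]$, such that, uniformly over models, policies and starting states,
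$$
\mathbb E\int_0^\infty e^{-\beta t}|f(s_t)|\,dt\le C\|f\|_{L^d},\qquad
\mathbb E\int_0^\infty e^{-\beta t}\mathbf 1_E(s_t)\,dt\ge\varphi(|E|). \tag{4}
$$
These are the discounted periodic forms of the usual estimates up to exit from a ball.

### 2.2 Reinforcement learning

Fix $T=\Delta t>0$. We observe independent transitions
$$
s_i\sim\mu,\qquad a_i=\pi_b(s_i),\qquad s_i'\sim\rho_{\Delta t}(\cdot\mid s_i,a_i), \tag{5}
$$
where $\rho_{\Delta t}$ is the transition density with the action held fixed. The behavior policy $\pi_b\in C^\infty(\mathbb T^d;\mathbb R^m)$ is deterministic. The law $\mu$ is concentrated on a nonempty open set $\mathcal O$, which may be arbitrarily small, and has a density bounded below there. The learner need not know $\pi_b$, $\mu$ or $\mathcal O$.

A point $x$ is *regular* if $\nabla\pi_b(x)$ has rank $m$. We say that $\pi_b$ *reaches* $\mathcal A$ if
$$
\Gamma_a=\{x\in\mathcal O:\ \pi_b(x)=a,\ x\text{ regular}\}
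$$
is nonempty for every $a\in\mathcal A$. This condition is open in $C^1$. Some such condition is needed, since nothing can be learned about an open set of actions that is never used.

### 2.3 The sampled kernel

Let $\Theta_0=\{\theta^a:\theta\in\Theta,\ a\in\mathbb R^m\}$. This set is compact in the uniform norm, and interpolation gives
$$\|\vartheta-\vartheta'\|_{C^j}\le C\|\vartheta-\vartheta'\|_\infty^{1-j/k}\qquad(\vartheta,\vartheta'\in\Theta_0,\ j<k).$$
Let $P_t^\vartheta=e^{tL_\vartheta}$, with kernel $p_t^\vartheta(x,y)$. We omit $t$ when $t=T$.

We use two groups of standard facts (Friedman, 1964; Eidelman, 1969).

**(P1)** The following hold uniformly over $\Theta_0$ and $0<t\le\max(1,T)$. For $-k+4\le j\le j'\le k-4$, the semigroup and its adjoint map $H^j$ to $H^{j'}$ with norm at most $Ct^{-(j'-j)/2}$. Both are holomorphic semigroups, so they are injective. Moreover,
$$c\le p^\vartheta\le C,\qquad \|f\|_{L^2}\le C(\|L_\vartheta^*f\|_{H^{-2}}+\|f\|_{H^{-2}}).$$
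At a fixed distance from the diagonal, the derivatives $\partial_t^i\partial_y^\alpha p_t^\vartheta$ with $i\le1$ and $|\alpha|\le4$ are bounded and tend to zero as $t\downarrow0$.

**(P2)** Solutions of a Petrovskii-parabolic system with real-analytic, time-independent coefficients are real-analytic in space at positive times.

For continuous $\eta$, define
$$
F_{\vartheta,\vartheta'}[\eta]=\int_0^TP_t^\vartheta L_\eta P_{T-t}^{\vartheta'}\,dt.
$$
We use the same symbol for this operator and its kernel. Duhamel's formula reads
$$
P^{\vartheta'}-P^\vartheta=F_{\vartheta,\vartheta'}[\vartheta'-\vartheta]. \tag{6}
$$

The next bound follows from (P1).

**(P3)** Suppose $j+d+2i\le k-4$. The integral of $P_{t_0}^{\vartheta_0}L_{\eta_1}P_{t_1}^{\vartheta_1}\cdots L_{\eta_i}P_{t_i}^{\vartheta_i}$ over $t_0+\dots+t_i=T$ has a kernel with $C^j$ norm at most $C\prod_l\|\eta_l\|_{C^{j+d+2i}}$.

Indeed, each $L_{\eta_l}$ loses two derivatives, and some $t_l$ is at least $T/(i+1)$. The product therefore maps $H^{-j-d}$ to $H^{j+d}$.

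By (6), derivatives with respect to the action are sums of such integrals, so (P3) also controls them. Finally, $\|F_{\vartheta,\vartheta'}[\eta]\phi\|_\infty\le C_\phi\|\eta\|_\infty$. Approximating $\eta$ by smooth functions shows that $F_{\vartheta,\vartheta'}[\eta]\phi(x)$ is jointly continuous in $(\vartheta,\vartheta',\eta,x)$ for the uniform norms.

**Definition 1.** A *chord* at $\vartheta$ is a pair $(\vartheta',\eta)$, where $\vartheta'\in\Theta_0$, $\eta\ne0$ is continuous, and $\vartheta'-\vartheta\in\mathbb R\eta$. We call $\vartheta$ *alias-free* if $F_{\vartheta,\vartheta'}[\eta]\ne0$ for every chord.

Thus $\vartheta$ is alias-free when the full kernel, from all starting states, identifies it both globally and to first order.

**Lemma 2.1.** There is $\Delta_0=\Delta_0(d,k,R,\lambda)>0$ such that every $\vartheta\in\Theta_0$ is alias-free when $\Delta t\le\Delta_0$.

The proof is in Appendix A.

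## 3 Learning from a Deterministic Behavior Policy

### 3.1 Informative behavior policies

Let $X=(x_1,\dots,x_J)$ be a tuple of states, and put $\|F\|_X=\sum_j\|F(x_j,\cdot)\|_{L^2}$. Let $M(y)$ be the matrix with entries $\partial_y^\alpha p^\vartheta(x_j,y)$, with rows indexed by $j$ and columns by $|\alpha|\le2$.

**Definition 2.** The tuple $X$ is *spanning* for $\vartheta$, with constant $\gamma>0$, if $M(y)^\top M(y)\succeq\gamma I$ for all $y$. It is *determining* if, in addition, $\|F_{\vartheta,\vartheta'}[\eta]\|_X>0$ for every chord at $\vartheta$. A pair $(\theta,\pi_b)$ is *informative* if $\Gamma_a$ contains a determining tuple for $\theta^a$ for every $a\in\mathcal A$.

To give meaning to "almost every policy", let $\xi:\mathbb T^d\to\mathbb R^m$ be a smooth centered Gaussian field whose values at any finite set of distinct points are jointly nondegenerate. One example is a Fourier series with independent coefficients and positive, rapidly decreasing variances. The field may be arbitrarily small. It is drawn only once, so the resulting policy is deterministic.

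**Theorem 3.1 (Identification without exploration).** Suppose Assumption 1 holds and $m<d$.

1. If $(\theta,\pi_b)$ is informative, every model in $\Theta$ that gives the same law in (5) equals $\theta$ on $\mathbb T^d\times\mathcal A$. In particular, it has the same $Q^*$.
2. Informative pairs form an open set, with respect to $|\cdot|_{\mathcal A}$ for the model and the $C^1$ norm for the policy.
3. Suppose $\theta^a$ is real-analytic and alias-free for every $a\in\mathcal A$. Let $\pi_b=\pi_0+\xi$, where $\pi_0$ is any smooth policy. Almost surely, if $\pi_b$ reaches $\mathcal A$, then $(\theta,\pi_b)$ is informative.
4. If $\Delta t\le\Delta_0$, informative pairs are dense among the pairs in $\Theta\times C^\infty$ whose policy reaches $\mathcal A$.

We make three remarks. First, part 3 requires analyticity only of the true model. The competitors range over all of $\Theta$, and by part 2 the conclusion survives small non-analytic changes of the truth. Analyticity alone would not identify an MDP, because a nonzero analytic function can vanish on the graph of a policy.

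Second, part 3 holds at any sampling interval. Smallness of $\Delta t$ enters only through Lemma 2.1.

Third, holding the action is essential. If the feedback were updated continuously, the data would depend only on $\theta(s,\pi_b(s))$.

### 3.2 Identification from the law of the data

We first show that a spanning tuple determines the coefficients up to a smooth remainder.

**Lemma 3.2.** Let $X$ be spanning for $\vartheta$ with constant $\gamma$. Let $\vartheta'\in\Theta_0$, let $\eta$ be continuous, and put $F=F_{\vartheta,\vartheta'}[\eta]$. Then $\eta=\eta^\flat+\eta^\sharp$, where
$$
\|\eta^\flat\|_{H^{-3}}\le C\|F\|_X,\qquad \|\eta^\sharp\|_{C^{d+5}}\le C\|\eta\|_\infty. \tag{7}
$$
There is also $h_0>0$ such that, for Lipschitz $\eta$ and $0<h\le1$,
$$
\|\eta\|_\infty\le C\big(h^{-3-d/2}\|F\|_X+h\|\eta\|_{(1)}+\|S_{h_0}\eta\|_\infty\big). \tag{8}
$$
The constants depend only on $J$, $\gamma$, $T$ and $\Theta_0$.

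*Proof.* For $\eta=(v,A)$, write
$$
L_\eta^*=\tfrac12A:\nabla^2+(\operatorname{div}A-v)\cdot\nabla+\operatorname{div}(\tfrac12\operatorname{div}A-v)=\sum_{|\alpha|\le2}w_\alpha\partial^\alpha .
$$
Then $\|w\|_{H^{-2}}\le C\|\eta\|_\infty$. Conversely, $\eta=\mathcal Ew$ for a fixed first-order operator $\mathcal E$ with constant coefficients.

Put $f_{j,t}=L_\eta^*p_t^\vartheta(x_j,\cdot)$ and $U_t=(P_t^{\vartheta'})^*$, so that $F(x_j,\cdot)=\int_0^TU_{T-t}f_{j,t}\,dt$. Apply $L_{\vartheta'}^*$ and integrate by parts on $[T/2,T]$:
$$
\begin{aligned}
f_{j,T}={}&-L_{\vartheta'}^*F(x_j,\cdot)+\int_{T/2}^TU_{T-t}\,\partial_tf_{j,t}\,dt\\
&+\Big[U_{T/2}f_{j,T/2}+L_{\vartheta'}^*\int_0^{T/2}U_{T-t}f_{j,t}\,dt\Big].
\end{aligned} \tag{9}
$$

Set $N=2d+6$. Since $p_t^\vartheta(x_j,\cdot)$ is a probability density, $\|f_{j,t}\|_{H^{-d-2}}\le C\|\eta\|_\infty$. By (P1), the bracket has $H^N$ norm at most $C\|\eta\|_\infty$.

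For $t\ge T/2$, the function $\partial_tf_{j,t}$ is a combination of the $w_\alpha$ with coefficients bounded in $C^N$. As $(T-t)^{-1/2}$ is integrable, the middle term of (9) maps $w\in H^i$ to $H^{i+1}$ for $-2\le i<N$. Together with the elliptic estimate in (P1), these bounds also show that $F(x_j,\cdot)\in L^2$.

Now $(f_{j,T})_j=Mw$, and $(M^\top M)^{-1}M^\top$ is bounded in $C^N$. Hence
$$
w=g+\mathcal Tw+z,\qquad \|g\|_{H^{-2}}\le C\|F\|_X,\qquad \|z\|_{H^N}\le C\|\eta\|_\infty,
$$
where $\mathcal T$ gains one derivative in the stated range. Iterating gives
$$
w=\sum_{i=0}^{N+1}\mathcal T^ig+\Big(\sum_{i=0}^{N+1}\mathcal T^iz+\mathcal T^{N+2}w\Big).
$$
Applying $\mathcal E$ and using $H^{N-1}\subset C^{d+5}$ proves (7).

For (8), write
$$\eta=S_{h_0}\eta+(I-S_{h_0})\big[(I-S_h)\eta+S_h\eta^\flat+S_h\eta^\sharp\big]$$
and use (1). The last term contributes at most $Ch_0\|\eta\|_\infty$, which is absorbed when $h_0$ is small. ∎

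**Lemma 3.3 (Stability).** Let $X_0$ be determining for $\vartheta_0$. There is a constant $C$ such that, for all $(\vartheta,X)$ near $(\vartheta_0,X_0)$, all chords $(\vartheta',\eta)$ at $\vartheta$, and all $0<h\le1$,
$$
\|\eta\|_\infty\le C\big(h^{-3-d/2}\|F_{\vartheta,\vartheta'}[\eta]\|_X+\|\eta-S_h\eta\|_\infty\big). \tag{10}
$$
In particular, $X$ is determining for $\vartheta$.

*Proof.* By (P3), the spanning constant is uniform in a neighborhood. Suppose (10) fails. Then there are $(\vartheta_i,X_i)\to(\vartheta_0,X_0)$, chords $(\vartheta_i',\eta_i)$ with $\|\eta_i\|_\infty=1$, and scales $h_i$ for which the bracket in (10) tends to zero.

By (1) and (7), $\eta_i=S_{h_i}\eta_i^\sharp+o(1)$ uniformly, and $S_{h_i}\eta_i^\sharp$ is bounded in $C^1$. A subsequence of the chords therefore converges to a chord $(\vartheta',\eta)$ at $\vartheta_0$. By continuity, $F_{\vartheta_0,\vartheta'}[\eta]\phi$ vanishes on $X_0$ for every $\phi$. This contradicts the hypothesis.

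The last assertion follows by letting $h\to0$ in (10). ∎

We next use the genericity of the policy. Call a family in $C(\mathbb T^d)$ *thin* if it is a countable union of sets, each of which has uniform-norm covering numbers $O(\epsilon^{-q})$ for some finite $q$.

**Lemma 3.4.** Let $m<d$, let $\mathcal G$ be a fixed thin family, and let $\pi_b=\pi_0+\xi$. Almost surely, the following holds for all $a$ and $l$. If $g\in\mathcal G\cap C^l$ vanishes on $\Gamma_a$, then so do its derivatives of order at most $l$.

*Proof.* By interpolation on bounded subsets of $C^{|\alpha|+1}$, the family $\{\partial^\alpha g:g\in\mathcal G\cap C^{|\alpha|+1}\}$ is thin. By induction, it suffices to treat $l=1$.

Suppose $g$ vanishes on $\Gamma_a$ but $\nabla g(x)\ne0$ at some $x\in\Gamma_a$. Split the coordinates as $(u,z)\in\mathbb R^m\times\mathbb R^{d-m}$ so that $\partial_u\pi_b(x)$ is invertible. Near $x$, the set $\Gamma_a$ is a graph over $z$. Since $\nabla g(x)$ is normal to this graph, some $\partial_{u_i}g(x)$ is nonzero. Choose a small rational box $B$ around $x$ and an integer $K$ such that
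$$
|\partial_{u_i}g|\ge1/K\ \text{ on }B,\qquad \|g\|_{C^1}\le K,\qquad\|\pi_b\|_{C^1}\le K.
$$

Let $g$ belong to a piece of $\mathcal G$ with covering exponent $q$, and take an integer $J>q+m$. Because $d-m\ge1$, there are distinct rational vectors $z_1,\dots,z_J$ and points $(u_j,z_j)\in B\cap\Gamma_a$. There are only countably many choices of the piece, the splitting, $i$, $B$, $K$ and $(z_j)$. We fix one choice and show that it occurs with probability zero.

The functions in the piece that obey the displayed bounds have an $\epsilon$-net of size $O(\epsilon^{-q})$, chosen among themselves. For each net element $g_0$ and each $j$, the set
$$\{u:\ (u,z_j)\in B,\ |g_0(u,z_j)|\le\epsilon\}$$
is covered by $O(\epsilon^{1-m})$ cubes of side $\epsilon$. The possible actions are covered by $O(\epsilon^{-m})$ cubes.

For a given choice of cubes, the event forces the values of $\pi_b$ at $J$ fixed, uniformly separated points to lie within $C\epsilon$ of a fixed vector. Their joint density is uniformly bounded, so this has probability $O(\epsilon^{mJ})$. The union bound is
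$$O(\epsilon^{-q-m+J(1-m)+mJ})=O(\epsilon^{J-q-m}),$$
which tends to zero. ∎

**Lemma 3.5.** Fix $\theta\in\Theta$. The following families are thin, where $a$ ranges over $\mathcal A$ and $X$ over all spanning tuples for $\theta^a$.

- $\mathcal G_1$: the functions $\sum_{|\alpha|\le2}c_\alpha\partial_y^\alpha p^{\theta^a}(\cdot,y)$, for arbitrary $c$ and $y$.
- $\mathcal G_2$: the functions $(P^{\vartheta'}-P^{\theta^a})\phi$, where $\vartheta'\in\Theta_0$ and $\|P^{\vartheta'}-P^{\theta^a}\|_X=0$.
- $\mathcal G_3$: the functions $F_{\theta^a,\theta^a}[\eta]\phi$, where $\|\eta\|_\infty=1$ and $\|F_{\theta^a,\theta^a}[\eta]\|_X=0$.

*Proof.* By (P3), $\mathcal G_1$ is a locally Lipschitz image of a finite-dimensional set. For the other two families it suffices to fix $\phi$, $J$ and a rational spanning constant $\gamma$.

Take two triples $(a_i,X_i,\vartheta_i')$, $i=1,2$, as in $\mathcal G_2$, and put $\varrho=|a_1-a_2|+|X_1-X_2|$. The tuple $X_1$ is spanning for $\vartheta_1'$ with constant $\gamma$, because the two kernels agree on $X_1$. Kernels are Lipschitz in the starting state and in the action, so $\|P^{\vartheta_2'}-P^{\vartheta_1'}\|_{X_1}\le C\varrho$. Using (6) and optimizing $h$ in (8), we find $c>0$ such that
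$$
\|\vartheta_2'-\vartheta_1'\|_\infty\le C\varrho^c+C\|S_{h_0}(\vartheta_2'-\vartheta_1')\|_\infty. \tag{11}
$$
Thus $\vartheta'$, and with it the corresponding element of $\mathcal G_2$, is a Hölder function of the bounded finite-dimensional parameter $(a,X,S_{h_0}\vartheta')$. This gives polynomial covering numbers.

For $\mathcal G_3$, the bound (7) shows that $\eta$ is bounded in $C^{d+5}$. By (P3), the kernel of $F_{\theta^a,\theta^a}[\eta]$ is then uniformly Lipschitz in the starting state and in $a$. Two triples $(a_i,X_i,\eta_i)$ therefore satisfy
$$\|F_{\theta^{a_1},\theta^{a_1}}[\eta_2-\eta_1]\|_{X_1}\le C\varrho.$$
Hence (11) holds for $\eta_2-\eta_1$, and the same conclusion follows. ∎

*Proof of Theorem 3.1.*

**Part 1.** If two models give the same law, their kernels agree at $(x,\pi_b(x))$ for every $x\in\mathcal O$, by continuity. For each $a\in\mathcal A$, apply (6) on a determining tuple in $\Gamma_a$.

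**Part 2.** By the implicit function theorem, a tuple of regular points persists under small changes of $a$ and small $C^1$ changes of $\pi_b$. It remains determining by Lemma 3.3. Compactness of $\mathcal A$ completes the argument.

**Part 3.** The families in Lemma 3.5 do not depend on the policy. We work on the event of Lemma 3.4 for their union. Fix $a\in\mathcal A$ with $\Gamma_a\ne\emptyset$, and put $\vartheta=\theta^a$.

*Step 1: $\Gamma_a$ contains a spanning tuple.* For $c\ne0$, the function $\sum c_\alpha\partial_y^\alpha p^\vartheta(\cdot,y)$ is the image of a nonzero distribution under $P^\vartheta$. It is nonzero by (P1) and analytic by (P2). If it vanished on $\Gamma_a$, Lemma 3.4 would make it vanish there to infinite order, which is impossible.

For each $y$, the vectors $(\partial_y^\alpha p^\vartheta(x,y))_{|\alpha|\le2}$ with $x\in\Gamma_a$ therefore span the whole space. Compactness in $y$ gives a spanning tuple $X$ in $\Gamma_a$.

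*Step 2: every chord is detected on $\Gamma_a$.* Suppose a chord $(\vartheta',\eta)$ has $F(x,\cdot)=0$ for all $x\in\Gamma_a$, where $F=F_{\vartheta,\vartheta'}[\eta]$. By (7), $\eta\in C^{d+5}$, so $F\phi\in C^2$. Each $F\phi$ is a scalar multiple of an element of $\mathcal G_2\cup\mathcal G_3$. By Lemma 3.4, its first and second derivatives vanish on $\Gamma_a$.

Integrating the time derivative of $P_t^\vartheta L_\eta P_{T-t}^{\vartheta'}$ gives
$$L_\vartheta F-FL_{\vartheta'}=P^\vartheta L_\eta-L_\eta P^{\vartheta'}.$$
If $\vartheta'-\vartheta=c\eta$, then $P^{\vartheta'}=P^\vartheta+cF$, and so
$$
L_{\vartheta'}F-FL_{\vartheta'}=P^\vartheta L_\eta-L_\eta P^\vartheta .
$$
The left side, applied to any $\phi$, vanishes on $\Gamma_a$. Consequently,
$$
L_\eta^*\,p^\vartheta(x_j,\cdot)=(P^\vartheta)^*(L_\eta^*\delta_{x_j}),\qquad j=1,\dots,J.
$$
The right sides are analytic by (P2). In the notation of Lemma 3.2, the left sides form the vector $Mw$, and $M$ has an analytic left inverse. Thus $w$, $\eta$ and $\vartheta'$ are all analytic.

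Now $F\phi=u(T)$, where
$$\partial_tu=L_\vartheta u+L_\eta u',\qquad\partial_tu'=L_{\vartheta'}u',\qquad (u,u')(0)=(0,\phi).$$
This triangular system is parabolic, so $F\phi$ is analytic. A second application of Lemma 3.4 shows that it vanishes to infinite order on $\Gamma_a$. Hence $F=0$, which contradicts the assumption that $\vartheta$ is alias-free.

*Step 3: finitely many points suffice.* By (7), the chords with $\|\eta\|_\infty=1$ and $\|F\|_X=0$ form a compact set. By Step 2, this set is covered by the open sets $\{F\phi(x)\ne0\}$ with $x\in\Gamma_a$. Adding the points of a finite subcover to $X$ gives a determining tuple.

**Part 4.** Convolving $\theta$ in the state variable with a heat kernel preserves $\Theta$, makes each $\theta^a$ analytic, and approximates $\theta$ uniformly. Apply Lemma 2.1 and part 3 to this model, with $\xi$ scaled to be small. ∎

### 3.3 Data-driven algorithm

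For convenience, suppose there are $2n$ transitions, split into two halves. Transitions with $a_i\notin\mathcal A$ are discarded. For families of functions indexed by the retained transitions of one half, define
$$
\langle G,K\rangle_n=\frac1n\sum_i\int G_iK_i,\qquad \|G\|_n^2=\langle G,G\rangle_n.
$$
Put $\tau=\sqrt{\log n/n}$ and $\mathcal N(G)=\max\{\|G\|_n,\ \tau\max_i\|G_i\|_\infty\}$.

Let $\Theta_n\subset\Theta$ be an $n^{-2}$-net for $|\cdot|_{\mathcal A}$. By the standard entropy bound for smooth functions, we may take $\log|\Theta_n|\le Cn^{2(d+m)/k}$. Let $\Lambda_n$ consist of the $O(n^{d+m})$ functionals that evaluate one entry of a model at a point of a $1/n$-net of $\mathbb T^d\times\mathcal A$.

**Algorithm 1.**

1. Maximize the conditional likelihood of the first half over $\Theta_n$. Call the maximizer $\tilde\theta$.
2. On the second half, put $\tilde K_i[\eta]=F_{\tilde\theta^{a_i},\tilde\theta^{a_i}}[\eta^{a_i}](s_i,\cdot)$. For each $\ell\in\Lambda_n$, choose weights $G$ that minimize, to within $1/n$,
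$$
\sup_{\|\eta\|_{(k)}\le2R}\big|\ell(\eta)-\langle G,\tilde K[\eta]\rangle_n\big|+\tau\,\mathcal N(G). \tag{12}
$$
3. Form the corrected estimates
$$
\hat\ell=\ell(\tilde\theta)+\frac1n\sum_i\Big(G_i(s_i')-\int G_i(y)\,p^{\tilde\theta^{a_i}}(s_i,y)\,dy\Big).
$$
4. Choose $\hat\theta\in\Theta_n$ minimizing $\max_\ell|\ell(\hat\theta)-\hat\ell|$. Solve (2) for $\hat\theta$ and return a Borel greedy policy $\hat\pi$.

**Theorem 3.6 (Local minimax regret).** Suppose Assumption 1 holds, $m<d$, and $(\theta_0,\pi_b)$ is informative. Put
$$
\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{k/(2k+d+m+6)},\qquad
\Theta(\delta)=\{\theta\in\Theta:|\theta-\theta_0|_{\mathcal A}\le\delta\}.
$$

1. There are $\delta,C>0$ such that, for all large $n$,
$$
\sup_{\theta\in\Theta(\delta)}\mathbb E_\theta\big[\,|\hat\theta-\theta|_{\mathcal A}+\operatorname{Reg}_\theta(\hat\pi)\big]\le C\varepsilon_n .
$$
2. If $\theta_0$ is interior, there are a Lipschitz reward and $c>0$ with the following property. For every $\delta>0$ and all large $n$, every algorithm that returns a Borel policy $\check\pi$ satisfies
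$$
\sup_{\theta\in\Theta(\delta)}\mathbb E_\theta\operatorname{Reg}_\theta(\check\pi)\ge c\,\varepsilon_n .
$$

The proofs are in Appendices B and C. We add three remarks.

First, Algorithm 1 searches the whole class and is not told $\theta_0$. Its regret is measured against the continuous-time optimum, from every initial state.

Second, the number $6$ in the exponent reflects a loss of three derivatives. Two are lost to smoothing by the kernel, and one in passing from the Fokker–Planck coefficients $w$ to the drift.

Third, one closed-loop trajectory of length $n$ also suffices. By (P1), its transition density is bounded below. Keeping every $\lceil C\log n\rceil$-th transition gives a sample within total variation $1/n$ of (5), with $\mu$ the stationary law and $\mathcal O=\mathbb T^d$. The proof of part 1 uses only a lower bound on the density of $\mu$. The upper bound therefore holds with $\log^2n$ in place of $\log n$.

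## 4 Examples of Non-identifiability

Suppose $m\ge d$ and $\mathcal O$ is a small ball. The policies that embed $\overline{\mathcal O}$ in $\mathbb R^m$ form a nonempty open set. When $m=d$, such a policy reaches every action set inside its range. The next theorem shows that Theorem 3.1 does not extend to this case.

**Theorem 4.1.** Suppose Assumption 1 holds and $\pi_b$ is an embedding on a neighborhood of $\overline{\mathcal O}$. For every smooth interior model $\theta$ and every $\Delta t>0$, there are models $\theta'\in\Theta$, arbitrarily close to $\theta$, with the same law in (5). For each of them there is a Lipschitz reward such that
$$
\inf_\pi\,[\operatorname{Reg}_\theta(\pi)+\operatorname{Reg}_{\theta'}(\pi)]>0.
$$

*Proof.* Fix distinct $a_0,a_1\in\mathcal A$. Near $a_0$ there is a smooth map $x(a)$ such that $x(\pi_b(s))=s$ whenever $s\in\mathcal O$ and $\pi_b(s)$ is near $a_0$. Let $\zeta$ be a cutoff with $\zeta(a_0)=1$, whose support is small and excludes $a_1$.

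Choose a smooth $f$ supported away from $x(\operatorname{supp}\zeta)$, with $f(y)=(y-y_0)_1(y-y_0)_2$ near some point $y_0$. Define
$$
Y_a(y)=\frac{\zeta(a)}{p^{\theta^a}(x(a),y)}\,(\partial_2f,-\partial_1f,0,\dots,0)(y).
$$
The flow $\psi_a^t$ of $Y_a$ fixes $x(a)$. It preserves the density $p^{\theta^a}(x(a),\cdot)$, because that density times $Y_a$ is divergence-free.

Let $\theta'^a$ be the coefficients of the image under $\psi_a^t$ of the diffusion with held action $a$. Then $\theta'$ gives the same law in (5), and it lies in $\Theta$ for small $t>0$. The entry $\Sigma_{11}(y_0,a_0)$ has been multiplied by $e^{2ct}$ for some $c>0$.

We can therefore choose a smooth $V$ with
$$(L_{\theta'^{a_0}}-L_{\theta^{a_0}})V(y_0)>|a_0-a_1|+1.$$
Set $r=\beta V-L_{\theta^a}V-|a-a_1|$. For a policy $\pi$, let $E=\pi^{-1}(\operatorname{supp}\zeta)$, and apply (3) and (4).

Under $\theta$, we have $V^*=V$ and $\operatorname{Reg}_\theta(\pi)\ge c\,\varphi(|E|)$. Under $\theta'$, we have $V^\pi\le V+C|E|^{1/d}$. Playing $a_0$ near $y_0$ and $a_1$ elsewhere shows that $V^*\ge V+c$ under $\theta'$. Whatever the value of $|E|$, one of the two regrets is bounded below. ∎

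**Example 4.2 (Genericity cannot be dropped).** Let $2\le m<d$. Take zero drift and a constant scalar diffusion matrix, forming an interior model, and let $\pi_b(s)=(s_1,\dots,s_m)$ on a small ball. The construction above can be applied to the first $m$ coordinates, leaving the others unchanged. This analytic model is therefore not identified under the linear controller. If the controller reaches $\mathcal A$ and $\Delta t\le\Delta_0$, Theorem 3.1 shows that almost every sufficiently small perturbation of it identifies the model.

## 5 Conclusion

For smooth periodic elliptic systems with fewer action coordinates than state coordinates, holding the action supplies the information that exploration would normally provide. In the absence of aliasing, the logs of a deterministic controller that reaches the action set generically determine $Q^*$, and the local minimax regret is polynomial in the sample size.

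Several limitations remain. The constants come from compactness and are not explicit. They should be expected to be very large for small $\Delta t$, when distant states are rarely visited within one interval. Algorithm 1 is model-based, and we make no claim about its computational cost. We have also not settled whether Theorem 3.1(3) holds for every smooth model, or on $\mathbb R^d$.

## Appendix A. Proof of Lemma 2.1

Assume $T\le1$ and $F_{\vartheta,\vartheta'}[\eta]=0$. The constants in this proof do not depend on $T$. Write $P_t=P_t^\vartheta$.

Take $\phi$ with frequency of length at most two, and put $u(t)=L_\eta P_{T-t}^{\vartheta'}\phi$. By (P1), $\|\dot u\|_{L^2}\le C\|\eta\|_{L^2}$. We have $\int_0^TP_tu(t)\,dt=0$. Applying $L_\vartheta$ and integrating by parts gives
$$P_Tu(T)-u(0)-\int_0^TP_t\dot u\,dt=0.$$
Divide the first identity by $T$ and subtract the second. Since $u(T)=L_\eta\phi$,
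$$
\Big\|\Big(\frac1T\int_0^TP_t\,dt+I-P_T\Big)L_\eta\phi\Big\|_{L^2}\le CT\|\eta\|_{L^2}. \tag{13}
$$

Let $H=-\frac12\operatorname{div}(\Sigma\nabla\,\cdot)$, where $\Sigma$ is the diffusion matrix of $\vartheta$. This operator is self-adjoint and nonnegative, and $L_\vartheta+H$ has order one. Duhamel's formula gives $\|P_t-e^{-tH}\|_{L^2\to L^2}\le C\sqrt t$.

The operator in parentheses in (13) is thus within $C\sqrt T$ of $g(TH)$, where
$$g(x)=(1+1/x)(1-e^{-x})\ge1.$$
For small $T$ we obtain $\|L_\eta\phi\|_{L^2}\le CT\|\eta\|_{L^2}$.

For $\eta=(v,A)$, the sine and cosine of frequency $l$ recover $v\cdot l$ and $l^\top Al$. The frequencies $|l|\le2$ recover every entry of $\eta$. Hence $\|\eta\|_{L^2}\le CT\|\eta\|_{L^2}$, which forces $\eta=0$ for small $T$. ∎

## Appendix B. Proof of Theorem 3.6(1)

Put $\nu=3+(d+m)/2$ and $h=\tau^{1/(k+\nu)}$. Then $h^k=h^{-\nu}\tau=\varepsilon_n$. The assumption on $k$ gives $h^{-\nu}\le n^{1/100}$.

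**Step 1: stability at the sample points.** Let $\theta\in\Theta(2\delta)$ and $\theta'\in\Theta$. Suppose that either $\eta=\theta'-\theta$, or $\theta'=\theta$ and $\eta\in W^{k,\infty}$ is arbitrary. Define the $L^2$-valued function
$$
K(x)=F_{\theta^a,\theta'^a}[\eta^a](x,\cdot)\big|_{a=\pi_b(x)},\qquad K_i=K(s_i).
$$
We claim that, for small $\delta$ and with probability $1-O(1/n)$, both halves of the sample satisfy
$$
|\eta|_{\mathcal A}\le C_0\big(h^{-\nu}\|K\|_n+h^k\|\eta\|_{(k)}\big) \tag{14}
$$
simultaneously for all such $\theta,\theta',\eta$.

Fix $a_0\in\mathcal A$ and a determining tuple in $\Gamma_{a_0}$. Near its $j$-th point, choose coordinates $\Psi_j(a,z)$ with $\pi_b(\Psi_j(a,z))=a$. For $a\in\mathcal A$ near $a_0$ and small $z$ and $\delta$, Lemma 3.3 and (1) give
$$
\|\eta^a\|_\infty\le Ch^{-3-d/2}\sum_j\|K(\Psi_j(a,z))\|_{L^2}+Ch^k\|\eta\|_{(k)}. \tag{15}
$$

For $a_1\in\mathcal A$ near $a_0$, convexity provides a ball $B(a_2,2h)\subset\mathcal A$ with $|a_1-a_2|\le Ch$. By Taylor's theorem and equivalence of norms on polynomials,
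$$
\|\eta^{a_1}\|_\infty\le Ch^{-m}\int_{B(a_2,h)}\|\eta^a\|_\infty\,da+Ch^k\|\eta\|_{(k)}.
$$
Insert (15), average over $z$, and use Cauchy–Schwarz. This gives
$$
\|\eta^{a_1}\|_\infty\le Ch^{-\nu}\Big(\int_E\|K(x)\|_{L^2}^2\,dx\Big)^{1/2}+Ch^k\|\eta\|_{(k)}, \tag{16}
$$
where $E\subset\pi_b^{-1}(B(a_2,h))$ lies in a fixed compact subset of $\mathcal O$. Finitely many choices of $a_0$ cover $\mathcal A$.

To pass to the sample, partition the torus into cubes of side $\varrho\asymp n^{-1/(2d)}$. Since $\varrho=o(h)$, the cubes that meet $E$ lie in $\mathcal O\cap\pi_b^{-1}(\mathcal A)$. By (P3), $K$ has $d$ derivatives bounded by $C\|\eta\|_{(k)}$. On each cube it is therefore within $Cn^{-1/2}\|\eta\|_{(k)}$ of an $L^2$-valued polynomial of degree less than $d$.

Divide each cube into a large fixed number of subcubes. By Markov's inequality for polynomials, the norm of this polynomial is at least half its maximum throughout some subcube. By Chernoff's bound, with probability $1-O(1/n)$, every subcube inside $\mathcal O$ contains at least $cn\varrho^d$ points of each half. Summing over the cubes gives
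$$
\int_E\|K\|_{L^2}^2\le C\|K\|_n^2+Cn^{-1}\|\eta\|_{(k)}^2.
$$
Since $h^{-\nu}n^{-1/2}\le h^k$, this and (16) prove (14).

**Step 2: the pilot estimate.** Let the true model $\theta$ lie in $\Theta(\delta)$. Condition on the first-half states, and write $p_i,p_i'$ for the transition densities under $\theta$ and $\theta'\in\Theta_n$. These densities are bounded, so the square root of the likelihood ratio has expectation
$$
\prod_i\int\sqrt{p_ip_i'}\le\exp(-cn\|p'-p\|_n^2).
$$
By (P3), the net point closest to $\theta$ has densities within $C/n$ of the true ones. Its likelihood ratio is thus at least $e^{-C}$. Markov's inequality and a union bound give
$$
\mathbb P\big(\|\tilde p-p\|_n>n^{-2/5}\big)\le C\exp(Cn^{1/50}-cn^{1/5}).
$$
By (6) and (14), $|\tilde\theta-\theta|_{\mathcal A}\le Cn^{-1/3}$ with probability $1-O(1/n)$. We work on this event, on which $\tilde\theta\in\Theta(2\delta)$ for large $n$.

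Apply (6) twice, followed by (P3) and interpolation. On the second half, this yields
$$
\|p_i-\tilde p_i-\tilde K_i[\theta-\tilde\theta]\|_\infty\le C\|\theta^{a_i}-\tilde\theta^{a_i}\|_{C^{d+4}}^2\le Cn^{-1/2}. \tag{17}
$$

**Step 3: good weights exist.** Put $B=C_0h^{-\nu}$. For $\|\eta\|_{(k)}\le2R$, the family $K=\tilde K[\eta]$ is uniformly bounded by a constant $C_1$. The weights $G=BK/\max(\|K\|_n,C_1\tau)$ satisfy
$$\mathcal N(G)\le B,\qquad\langle G,K\rangle_n\ge B(\|K\|_n-C_1\tau).$$
Hence (14), applied at $\tilde\theta$, gives
$$
\sup_{\|\eta\|_{(k)}\le2R}\ \min_{\mathcal N(G)\le B}\big[\ell(\eta)-\langle G,\tilde K[\eta]\rangle_n\big]\le C\varepsilon_n.
$$
The bracket is affine in each variable. Both sets are convex, and the set of weights is weakly compact in $L^2$. The minimax theorem lets us exchange the supremum and the minimum. Since the set of $\eta$ is symmetric and $\tau B=C_0\varepsilon_n$, the optimal value of (12) is at most $C\varepsilon_n$.

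**Step 4: the corrected estimate.** Condition on the first half and on the second-half states. By (12) and (17), the bias of $\hat\ell$ is at most $C\varepsilon_n$. By Bernstein's inequality, with probability $1-O(n^{-d-m-1})$ its fluctuation is at most
$$
C\big(\tau\|G\|_n+\tau^2\max_i\|G_i\|_\infty\big)\le C\tau\mathcal N(G)\le C\varepsilon_n.
$$
A union bound over $\Lambda_n$, together with the Lipschitz bound on $\Theta$, gives $|\hat\theta-\theta|_{\mathcal A}\le C\varepsilon_n$ with probability $1-O(1/n)$. The error is bounded, so the same estimate holds in expectation.

**Step 5: regret.** Let $\hat Q,\hat V$ solve (2) for $\hat\theta$. With $U=\hat V$, the integrand in (3) is
$$
\beta(\hat Q-\hat V)+(L_{\theta^a}-L_{\hat\theta^a})\hat V.
$$
The first term is nonpositive, and it vanishes under $\hat\pi$. The second is bounded in absolute value by $C|\hat\theta-\theta|_{\mathcal A}$. Comparing $\hat\pi$ with an optimal policy gives $\operatorname{Reg}_\theta(\hat\pi)\le C|\hat\theta-\theta|_{\mathcal A}$. ∎

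## Appendix C. Proof of Theorem 3.6(2)

**Step 1: the alternatives.** Choose $a_0$ in the interior of $\mathcal A$ and a small cube $D\subset\mathbb T^d$ such that $\pi_b$ stays away from $a_0$ on a neighborhood of $D$. Let $B=B(a_0,\rho)\subset\mathcal A$, with $\rho$ small and fixed below. Then $\pi_b^{-1}(B)$ is at a positive distance from $D$.

Take a smooth $V_0$ with $V_0(s)=s_1$ on $D$, and set
$$
r=\beta V_0-L_{\theta_0^a}V_0-\operatorname{dist}(a,B).
$$

Let $\psi$ be the Laplacian of a nonzero smooth function supported inside the centered unit cube. Define a symmetric matrix field $Z$ by
$$Z_{11}=2\partial_2\psi,\qquad Z_{12}=Z_{21}=-\partial_1\psi,$$
with all other entries zero. Then $\operatorname{div}\operatorname{div}Z=0$. The function $u=2(\operatorname{div}Z)_1=2\partial_1\partial_2\psi$ is nonzero and has mean zero, so it exceeds some $u_0>0$ on an open set. Let $0\le\zeta\le1$ be a smooth bump in the centered unit cube of $\mathbb R^m$, with $\zeta(0)=1$.

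Take $h$ as in Appendix B and put $\epsilon=c_0h^k$. Place $N_s\asymp h^{-d}$ disjoint cubes of side $h$ in $D$, with centers $\bar s_l$. Place $N_a\asymp h^{-m}$ such cubes in $B$, with centers $\bar a_j$. For $\omega\in\{1,\dots,N_a\}^{N_s}$, define
$$
Z_\omega(s,a)=\epsilon h\sum_lZ\Big(\frac{s-\bar s_l}h\Big)\zeta\Big(\frac{a-\bar a_{\omega_l}}h\Big),\qquad
\theta_\omega=\theta_0+(2\operatorname{div}Z_\omega,\,2Z_\omega).
$$
For small $c_0$ and large $n$, these models belong to $\Theta(\delta)$. The adjoint of the change in the generator is exactly $Z_\omega:\nabla^2$.

**Step 2: small regret reveals $\omega$.** Put
$$
g_\omega(s,a)=\epsilon\sum_lu\Big(\frac{s-\bar s_l}h\Big)\zeta\Big(\frac{a-\bar a_{\omega_l}}h\Big),\qquad
\bar g(s)=\epsilon\sum_lu^+\Big(\frac{s-\bar s_l}h\Big).
$$
Then $g_\omega=(L_{\theta_\omega^a}-L_{\theta_0^a})V_0$. Also $\bar g=\max_ag_\omega$, and the maximum is attained in $B$.

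Let $W=(\beta-L_{\theta_0^{a_0}})^{-1}\bar g$. Elliptic regularity gives $\|W\|_{W^{2,d}}\le C\epsilon$ and $\|W\|_{C^2}\le C\epsilon/h\to0$. With $U=V_0+W$, the integrand in (3) under $\theta_\omega$ is
$$
g_\omega-\bar g-\operatorname{dist}(a,B)+(L_{\theta_\omega^a}-L_{\theta_0^{a_0}})W.
$$
For large $n$, the last term is at most $\operatorname{dist}(a,B)+C\rho(|\nabla W|+|\nabla^2W|)$ in absolute value. Compare any policy $\pi$ with a $B$-valued maximizer of $g_\omega$. By (4),
$$
\operatorname{Reg}_{\theta_\omega}(\pi)\ge\mathbb E\int_0^\infty e^{-\beta t}\big[\bar g(s_t)-g_\omega(s_t,\pi(s_t))\big]dt-C\rho\epsilon, \tag{18}
$$
where $C$ does not depend on $\rho$.

Let $E_l=\{s:u((s-\bar s_l)/h)>u_0\}$. Define $\hat\omega_l$ to be the action cube that $\pi$ uses on more than half of $E_l$, and choose it arbitrarily if there is none.

Suppose $\hat\omega_l\ne\omega_l$ for at least half of the indices. The bracket in (18) is nonnegative, and it is then at least $u_0\epsilon$ on a set of states of measure at least $c_1>0$. The constant $c_1$ does not depend on $\rho$. By (4), the regret is at least $(u_0\varphi(c_1)-C\rho)\epsilon$. We fix $\rho$ so that this is at least $c_2\epsilon$ with $c_2>0$.

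**Step 3: the data do not reveal $\omega$.** The kernels of $\theta_\omega$ and $\theta_0$ agree unless $a=\pi_b(x)\in B$. In that case their difference is
$$
\kappa=\int_0^T(P_{T-t}^{\theta_\omega^a})^*f_t\,dt,\qquad f_t=Z_\omega(\cdot,a):\nabla^2p_t^{\theta_0^a}(x,\cdot).
$$
Since $x$ is away from $D$, (P1) gives $f_0=0$ and
$$\|f_t\|_{H^{-2}}+\|\partial_tf_t\|_{H^{-2}}\le C\|Z_\omega(\cdot,a)\|_{H^{-2}}.$$
Integrate by parts as in (9), now over $[0,T]$, and use the elliptic estimate in (P1). This gives $\|\kappa\|_{L^2}\le C\|Z_\omega(\cdot,a)\|_{H^{-2}}$.

The field $Z$ is the Laplacian of a compactly supported field, so taking the $H^{-2}$ norm gains a factor $h^2$. Averaging over a uniformly distributed $\omega$,
$$
\mathbb E_\omega\|Z_\omega(\cdot,a)\|_{H^{-2}}^2\le C\epsilon^2h^{6+d}N_s/N_a\le Cc_0^2h^{2k+6+m}.
$$
The reference density is bounded below, so the Kullback–Leibler divergence of one transition is at most $C\|\kappa\|_{L^2}^2$. The mutual information between $\omega$ and the data is therefore at most
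$$
Cc_0^2\,nh^{2k+6+m}=Cc_0^2h^{-d}\log n.
$$

A fixed vector agrees with $\omega$ in at least half of its coordinates with probability at most $q=2^{N_s}N_a^{-N_s/2}$. For large $n$, we have $\log(1/q)\ge c_3h^{-d}\log n$. By Fano's inequality, any estimator achieves such agreement with probability at most
$$
\frac{Cc_0^2h^{-d}\log n+\log2}{c_3h^{-d}\log n}\le\frac12,
$$
provided $c_0$ is small. By Step 2, the expected regret averaged over $\omega$ is at least $c_2\epsilon/2$, which is a constant multiple of $\varepsilon_n$. ∎
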